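# Exponential Speedup in Parallel Reinforcement Learning: Agents, Rounds and Regret for Unknown Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ agents, each controlling its own copy of an unknown $d$-dimensional linear system, with no resets and no initial stabilizing controller. The agents may pool their data in at most $R$ communication rounds. A lone agent is known to pay a start-up regret that is exponential in $d$. We prove that for $R\ge1$ the optimal exponent for the team is, up to logarithmic factors,
$$\frac dM+\min\{\tau^{1/R},\sqrt d\},$$
where $\tau$ is the time in which a good controller damps a disturbance. Parallel agents can therefore be exponentially better than one agent given all of their time steps. The upper bound is attained by a new algorithm, dist-STAB, which needs only stabilizability and tolerates adversarial disturbances. The matching lower bound allows randomization, messages of any size, and rounds that any agent can trigger at any time.

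## I. Introduction

Robots and vehicles are often deployed as fleets of identical machines. Each machine learns from its own uninterrupted trajectory, and each could benefit from the data of the others. Since communication is costly, one wants to know how much a fleet can gain and how often it must communicate.

Agarwal, Ganguly and Aggarwal [1] posed this question for $M$ copies of a finite Markov decision process (MDP) without resets. Their dist-UCRL algorithm lets any agent trigger a synchronization. With a number of rounds logarithmic in $T$, its leading regret term is that of UCRL2 [10] run for $MT$ steps. This *linear speedup* is the usual target in the area.

For physical systems, the main cost of learning without resets comes from instability: the state grows while the agent collects data. Chen and Hazan [4] showed that one agent facing an unknown $d$-dimensional linear system must incur regret $2^{\Omega(d)}$. Running longer cannot undo this cost. Parallel copies can reduce it, because they produce more data before the state has had time to grow.

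We determine this effect for every number of agents and rounds. Define
$$\Psi=\frac dM+\min\{\tau^{1/R},\sqrt d\}\quad(R\ge1),\qquad \Psi=d\quad(R=0). \tag{1}$$
We show that the minimax start-up cost is $\exp(\tilde\Theta(\Psi))$. Ignoring logarithmic factors in the exponent, this has three consequences.

- For $M\le\sqrt d$, a single round replaces the single-agent cost by its $M$-th root, and further communication does not help.
- When $\tau\ge d^{R/2}$, having $R$ rounds is no better than having one.
- When all parameters are polynomial in $d$ and $\tau\ge d^{\Omega(1)}$, quasi-polynomial cost is achievable exactly when $M=\tilde\Omega(d)$ and $R=\Omega(\log d/\log\log d)$.

The algorithm rests on a bootstrap. A model that predicts $L$ steps of the input response yields a controller under which the state grows at rate only $\tilde O(1/L)$. That controller then makes a longer experiment affordable. The lower bound combines $R+1$ subsystems on separate time scales, each of which needs a round of its own.

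The result is information-theoretic. We do not claim that the model selection step runs in polynomial time.

Section II discusses related work and Section III gives the model. Section IV describes dist-STAB, and Section V analyzes it. Section VI gives the lower bounds and the consequence for regret. Section VII concludes, and the longer proofs are in the appendices.

## II. Related Works

For finite MDPs, linear speedup with little communication is known for average-reward regret [1], episodic regret [13, 22] and average-reward Q-learning [11]. Trade-offs between rounds and performance are known for collaborative bandits [12, 17]. Barnea, Levy and Mansour [2] show that cooperative reward-free exploration with too few phases needs exponentially many agents. In these settings the loss per step is bounded.

The closest work is that of Chen and Hazan [4], which treats one agent. Besides the lower bound above, they give an algorithm for strongly controllable systems based on probes of geometrically increasing size. We reuse that device, and our Theorem 2 is a simple variant of their lower bound. Dividing their probes among $M$ agents would give an exponent of order $k\lceil d/M\rceil$ for controllability index $k$. We need no controllability, obtain a sum instead of a product, and find the dependence on $R$. Hu, Wierman and Qu [9] reduce the single-agent cost when there are few unstable modes.

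Identification from many trajectories [6, 19] and federated identification [21] are well studied under random noise. Those works bound estimation error, whereas we must bound the state on trajectories that never restart.

Several of our tools have known origins:

- acting on a model consistent with the data [8];
- reaching stability gradually, as in discount annealing [14];
- small-ball arguments for identification [15];
- the staircase form [20] and randomized range finding [7];
- Gaussian matrices as hard instances for matrix–vector queries [3].

## III. System Model

Agent $i\in[M]$ observes $x_{i,t}\in\mathbb R^d$, chooses $u_{i,t}\in\mathbb R^d$, and moves to
$$x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w_{i,t},\qquad x_{i,0}=0,\quad \|w_{i,t}\|\le1 .$$
The pair $(A,B)$ is common and unknown. Systems with fewer states or inputs are padded with zeros. The disturbances are arbitrary and fixed in advance. Unmarked norms are Euclidean or operator norms.

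**Definition 1 (Stabilizability).** Let $\kappa\ge2$ and $\tau\ge1$. A gain $K$ is *admissible* for $(A,B)$ if $\|K\|\le\kappa$ and $\|(A+BK)^t\|\le\kappa e^{-t/\tau}$ for all $t\ge0$. The class $\mathcal C$ consists of the pairs with $\|A\|,\|B\|\le\kappa$ that have an admissible gain.

This is a form of strong stability [5]. Like the diameter of an MDP, $\tau$ measures the time needed to recover from a bad state. The agents know $d,\kappa,\tau,M$ and $R$.

After observing its state, any agent may call a *round*, in which all agents can exchange everything they know. Between rounds an agent uses its own observations, the contents of earlier rounds, and randomness, which may be shared. At most $R$ rounds are allowed.

The regret is
$$\mathrm{Reg}(T)=\sum_{i,\,t<T}\|(x_{i,t},u_{i,t})\|^2-\min_{K\text{ admissible}}\ \sum_{i,\,t<T}\|(x^K_{i,t},Kx^K_{i,t})\|^2,$$
where $x^K$ is the trajectory under $u=Kx$ with the same disturbances. Its start-up term is governed by the *peak* $\sup_{i,t}\|(x_{i,t},u_{i,t})\|$.

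**Definition 2 (Start-up exponent).** $\Gamma^*$ is the infimum of the $\Gamma\ge0$ for which some algorithm has peak at most $e^\Gamma$ with probability at least $1/2$, for every system in $\mathcal C$ and all disturbances.

For a failure probability $\delta\le1/2$, put
$$Z=10^3Md\kappa\tau/\delta,\qquad \Lambda=\log Z .$$
Statements about $\Gamma^*$ use $\delta=1/2$. The letters $c,C$ denote absolute constants, and $\Pi_{\mathcal U}$ is the orthogonal projection onto $\mathcal U$.

## IV. dist-STAB Algorithm

A model $(\hat A,\hat B)\in\mathcal C$ is *consistent* with a set of transitions $(x,u,x')$ if $\|x'-\hat Ax-\hat Bu\|\le1$ for all of them. The true system is always consistent.

The procedure SELECT takes the lexicographically first triple $(\hat A,\hat B,\hat K)$ in which the model is consistent with all data known to the agent and $\hat K$ is admissible for it. These triples form a nonempty compact set. SELECT returns $\hat K$.

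Set
$$\bar L=\lceil10\tau\Lambda\rceil\le Z^2,\quad \ell=\lceil\sqrt d\,\rceil,\quad M'=\min\{M,4d\},\quad r=\lceil4d/M'\rceil .$$
Each agent keeps a gain $K$, a horizon $L$ over which that gain is trusted, and a bound $X$ on its state.

**Algorithm 1: dist-STAB, for $R\ge1$**

1. Set $K=0$, $L=1$, $X=1$.
2. If $\tau^{1/R}\le\sqrt d$, put $R'=\min\{R,\lceil\log_2\bar L\rceil\}$ and $\lambda=\lceil\bar L^{1/R'}\rceil$. While $L<\bar L$, run TEAM$(\min\{\lambda L,\bar L\},Z^{-20})$.
3. Otherwise, run TEAM$(\ell,Z^{-200\ell})$ once. Then, while $L<\bar L$, run SOLO.
4. Play $u=Kx$ from then on.

**Algorithm 2: TEAM$(L',\epsilon)$**

1. Put $n=2(L'+r)$, $H=Z^{6\lceil n/L\rceil}$ and $Y=(4n)^rZ^5H^2/\epsilon$.
2. At steps $t=0,\dots,n-1$ of the stage, agent $i$ plays $u=Kx+Y^{14}X\eta_{i,t}$. Here $\eta_{i,t}$ is a fresh standard Gaussian vector if $i\le M'$ and $t<r$, and zero otherwise.
3. Hold a round and pool all data.
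4. Set $K\leftarrow$ SELECT, $L\leftarrow\min\{L',\bar L\}$ and $X\leftarrow Y^{17}X$.

**Algorithm 3: SOLO, at each agent, with no communication**

1. Draw fresh standard Gaussian vectors $\omega_1,\dots,\omega_{2\ell+2}$.
2. For each $\omega_j$, play $u=Kx+Z^{600}X\omega_j$ for one step and $u=Kx$ for $80L$ steps. Then set $X\leftarrow Z^{1100}X$.
3. Set $K\leftarrow$ SELECT and $L\leftarrow\min\{2L,\bar L\}$.

When $R=0$, each agent acts as a team of one and runs the loop in step 2 of Algorithm 1 with $\lambda=2$. The numerical exponents are not optimized.

## V. Results for dist-STAB

**Theorem 1.** dist-STAB uses at most $R$ rounds. For every system in $\mathcal C$ and all disturbances, with probability at least $1-\delta$ its peak is at most $\exp(C\Lambda^2\Psi)$. On the same event, after $Z^{C}$ steps every agent holds a gain with $\|K\|\le\kappa$ and $\|(A+BK)^t\|\le Z^6e^{-t/(3\tau)}$ for all $t$.

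The proof uses two notions and three lemmas. Write $\Delta_A=\hat A-A$ and $\Delta_B=\hat B-B$.

- A gain $K$ is *$L$-safe* if $\|K\|\le\kappa$ and $\|(A+BK)^t\|\le Z^6e^{-t/\tau}$ for $t\le L$. It then satisfies $\|(A+BK)^t\|\le Z^{6\lceil t/L\rceil}$ for all $t$. The gain $0$ is $1$-safe.
- A model is *$(L,\epsilon)$-accurate under $K$* if $\|\Delta_B\|\le\epsilon$ and $\|\Delta_A(A+BK)^sB\|\le\epsilon$ for $0\le s<L$.

Accuracy says nothing about states that the inputs cannot reach quickly. The first lemma shows that such states are harmless for $L$ steps.

**Lemma 1.** Let $L\le\bar L$ and $\|K\|\le\kappa$. If a model in $\mathcal C$ is $(L,Z^{-20})$-accurate under $K$, then every gain $\hat K$ admissible for that model is $L$-safe.

*Proof.* Put $F=A+BK$, $F'=A+B\hat K$, $\hat F=\hat A+\hat B\hat K$ and $y_s=F'^sB$. Telescoping gives
$$y_s=F^sB+\sum_{j<s}F^{s-1-j}B(\hat K-K)y_j=\hat F^sB+\sum_{j<s}\hat F^{s-1-j}(F'-\hat F)y_j .$$
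We show by induction that $\|y_s\|\le2\kappa^2e^{-s/\tau}$ for $s\le L$. Suppose this holds for all indices below $s$.

Since $\hat F-F'=\Delta_A+\Delta_B\hat K$, the first expansion and accuracy give $\|(\hat F-F')y_j\|\le5\kappa^3LZ^{-20}$ for $j<s$. The second expansion then gives
$$\|y_s-\hat F^sB\|\le5\kappa^4L^2Z^{-20}\le Z^{-12}\le e^{-\bar L/\tau},$$
which completes the induction.

Now let $K_*$ be admissible for the true system, and put $F_*=A+BK_*$. Then
$$F'^t=F_*^t+\sum_{j<t}y_{t-1-j}(\hat K-K_*)F_*^j .$$
For $t\le L$ its norm is at most $(\kappa+4e\kappa^4t)e^{-t/\tau}\le Z^6e^{-t/\tau}$. ∎

**Lemma 2.** Suppose TEAM$(L',\epsilon)$, with $\epsilon\le1$, starts from an $L$-safe gain $K$ and states of norm at most $X$. With probability at least $1-Z^{-2}$, the peak during the stage is at most $Y^{17}X$, and every model consistent with the stage is $(L',\epsilon)$-accurate under $K$.

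**Lemma 3.** Suppose every model consistent with the first stage is $(\ell,Z^{-200\ell})$-accurate under the gain $0$. Let an agent start SOLO with an $L$-safe gain $K$, where $L\le\bar L$, and a state of norm at most $X$. With probability at least $1-Z^{-2}$, its peak during the stage is at most the updated $X$, and every model consistent with its data is $(2L,Z^{-20})$-accurate under $K$.

Lemma 2 says that $O(d)$ random inputs, spread over the team, reveal the response to all inputs. Lemma 3 says that once $\sqrt d$ steps of the response are known, the unknown remainder has rank about $\sqrt d$ at each frequency. They are proved in Appendices A and B.

*Proof of Theorem 1.* There are at most $3\Lambda+2$ stages. Apply Lemma 2 or Lemma 3 conditionally on the past at each stage, followed by Lemma 1. Except with probability $M(3\Lambda+2)Z^{-2}\le\delta$, every gain is $L$-safe and $X$ bounds the peak so far.

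*Step 2.* This uses at most $R'$ rounds. Each stage has $\log Y=O(\Lambda(r+\lambda))$, where $r=O(1+d/M)$ and $R'=O(\Lambda)$. If $R'<R$, then $\lambda=2$. If $R'=R$, Bernoulli's inequality gives
$$R\lambda\le2R(11\Lambda)^{1/R}\tau^{1/R}\le2(R+11\Lambda)\tau^{1/R}.$$
In both cases the final $\log X$ is $O(\Lambda^2(d/M+\tau^{1/R}))$. For $R=0$ the same count gives $O(\Lambda^2d)$.

*Step 3.* This uses one round. The team stage adds $O(\Lambda(r+\ell))$ to $\log X$, and each of the $O(\Lambda)$ solo stages adds $O(\Lambda\ell)$.

*Step 4.* The final gain is $\bar L$-safe, and $Z^6\le e^{0.6\bar L/\tau}$. Cutting time into blocks of length $\bar L$ gives $\|(A+BK)^t\|\le Z^6e^{-t/(3\tau)}$ for all $t$. The peak therefore grows by at most another factor $Z^{O(1)}$. All stages have length $Z^{O(1)}$. ∎

## VI. Lower Bounds and Regret

The first bound holds however often the agents communicate.

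**Theorem 2.** Let $t=\lfloor d/(8M)\rfloor\ge1$. For every algorithm there is a system in $\mathcal C$, with a single nonzero disturbance, on which $\|x_{1,t}\|\ge2^{t-2}$ with probability at least $3/4$. If $R=0$, the same holds with $t=\lfloor d/8\rfloor$.

*Proof.* Take $A=2I$ and let $B$ be a uniformly random orthogonal matrix, so that $-2B^\top$ is admissible. Let $w_{1,0}=y$ be a fixed unit vector.

Before time $t$ the team applies $N=Mt$ inputs. Orthonormalize them in order, adding new directions when they are dependent. By rotation invariance, their images under $B$ span a uniformly random $N$-dimensional subspace $\mathcal S$. By Markov's inequality, $\|\Pi_{\mathcal S}y\|^2\le1/2$ except with probability $2N/d\le1/4$. Since $x_{1,t}\in2^{t-1}y+\mathcal S$, the claim follows by averaging over $B$.

When $R=0$, only the inputs of agent 1 need to be counted. ∎

The second bound accounts for the rounds.

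**Theorem 3.** Let $R\ge1$ and $\kappa\ge(2d\tau)^C$, and suppose that
$$p:=\Big\lfloor\min\{\tau^{1/R}/512,\ c\sqrt d\,\Lambda^{-3/2}\}\Big\rfloor\ \ge\ C\Lambda .$$
For every algorithm with at most $R$ rounds, there are a system in $\mathcal C$ and disturbances vanishing from time $d\tau$ on, such that with probability at least $0.7$ the peak up to time $d\tau$ exceeds $e^{p/8}$.

*Proof outline.* The system has $R+1$ independent blocks with disjoint time windows. In each slow block, the input passes through a low-pass filter and an unknown matrix before it reaches the unstable modes.

Before the block's window, the filter passes almost nothing, so earlier rounds are useless. During the window, one agent cannot learn enough of the matrix alone. Each window therefore needs a round. Each block has only $\tilde O(p^2)$ states, however slow it is, and this produces the term $\sqrt d$. The full proof is in Appendices C–E. ∎

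Together these bounds give the characterization.

**Theorem 4.** For all $d,M,R,\tau$ and all $\kappa\ge(2d\tau)^C$,
$$c\,\Lambda^{-5/2}\,\Psi\ \le\ 1+\Gamma^*\ \le\ C\Lambda^2\,\Psi .$$

*Proof.* The upper bound is Theorem 1. Theorems 2 and 3 give $\Gamma^*\ge c\Psi\Lambda^{-3/2}-C\Lambda$. The subtracted term covers the cases where their size conditions fail. Combine this with $\Gamma^*\ge0$. ∎

To pass to regret we use a result of Simchowitz, Singh and Hazan [16]. Suppose one agent controls an unknown *stable* linear system with known decay bounds, convex quadratic costs, and bounded disturbances fixed in advance. With high probability it can achieve regret $T^{2/3}$ against stabilizing linear controllers of given decay, up to a factor polynomial in the dimension, these bounds and $\log(T/\delta)$.

**Corollary 1.** Let $\kappa\ge(2d\tau)^C$ and $T>d\tau$. With at most $R$ rounds one can ensure, with probability at least $1-2\delta$,
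$$\mathrm{Reg}(T)\le\exp(C\Lambda^2\Psi)+(Z\log T)^CT^{2/3}.$$
Every algorithm with at most $R$ rounds has, on some instance and with probability at least $0.7$,
$$\mathrm{Reg}(T)\ge\exp(c\Lambda^{-3/2}\Psi)-Z^C .$$

*Proof.* Run dist-STAB, and then wait $\lceil3\tau\log X\rceil$ steps so that all states fall to $Z^{O(1)}$. This costs $\exp(O(\Lambda^2\Psi))$.

Each agent then writes $u=Kx+\nu$ and applies [16] to the stable system $(A+BK,B)$, treating its current state as a first disturbance. Starting the comparator from this state changes its cost by $Z^{O(1)}$.

In Theorems 2 and 3 the disturbances stop by time $d\tau$, so the comparator pays only $Z^{O(1)}$. The algorithm pays at least the square of its peak. If $\Psi\Lambda^{-3/2}=O(\Lambda)$, the claimed lower bound is trivial. ∎

## VII. Conclusion

In a finite MDP, $M$ agents are usually compared with one agent that has $M$ times as many samples. For unknown linear systems this comparison can miss an exponential factor. We determined the exponent of the start-up cost up to logarithmic factors. It is the sum of a term that more agents reduce and a term that more rounds reduce.

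Three questions remain: whether SELECT can be made efficient, what the exact logarithmic factors are, and whether Theorem 3 holds for constant $\kappa$.

## Appendix A. Proof of Lemma 2

For a polynomial, $\|\cdot\|_1$ denotes the sum of the moduli of its coefficients.

**Lemma 4.** Let $n=2(L'+r)$ and $g(z)=\sum_{s<n}g_sz^s$. Suppose $\|g\|_1\le b$ and $|g_s|\ge a$ for some $s\le L'$. Then every polynomial $\nu$ of degree less than $r$ satisfies
$$\|\nu g\bmod z^n\|_1\ge\frac{a^2}{4b}(4n)^{-2r}\|\nu\|_1 .$$

*Proof.* If $\deg f<N$, then $\|(z-\zeta)f\|_1\ge\max\{1,|\zeta|\}\|f\|_1/N$. To see this, solve for each coefficient of $f$, starting from the top if $|\zeta|\le1$ and from the bottom otherwise.

Factor $\nu$ and use $1+|\zeta|\le2\max\{1,|\zeta|\}$. This gives $\|\nu g\|_1\ge(4n)^{-r}\|\nu\|_1\|g\|_1$.

Apply this inequality to $\nu(\rho z)$ and $g(\rho z)$ with $\rho\le1$. The terms of degree at least $n$ in the product contribute at most $\rho^nb\|\nu\|_1$. With $\vartheta=\rho^{L'+r}$ we obtain
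$$\|\nu g\bmod z^n\|_1\ge\big(\vartheta a(4n)^{-r}-\vartheta^2b\big)\|\nu\|_1 .$$
Choose $\vartheta=a(4n)^{-r}/(2b)$. ∎

**Setup.** Let $F=A+BK$, so that $\|F^t\|\le H$ for $t\le n$. Put $a=\epsilon/(Z^4H)$, so that $Y=(4n)^rZH/a$. Define the noiseless responses by
$$\bar x_{i,0}=0,\qquad \bar x_{i,t+1}=F\bar x_{i,t}+B\eta_{i,t},\qquad \bar z_{i,t}=(\bar x_{i,t},\eta_{i,t}).$$
Except with probability $Z^{-3}$, all $\|\eta_{i,t}\|\le Z$, and then all $\|\bar z_{i,t}\|\le Y^2$.

For $v=(v_x,v_u)$ in the unit ball of $\mathbb R^{2d}$, set $g_0(v)=v_u$ and $g_s(v)=(F^{s-1}B)^\top v_x$. Then $\|g_s(v)\|\le\kappa H\|v\|$ and
$$\langle v,\bar z_{i,t}\rangle=\sum_{s\le t}\langle g_s(v),\eta_{i,t-s}\rangle .$$

**Excitation.** We claim that, with high probability, every such $v$ satisfies
$$\max_{i,\,t<n}|\langle v,\bar z_{i,t}\rangle|\le Y^{-12}\quad\Longrightarrow\quad\max_{s\le L'}\|g_s(v)\|\le2a. \tag{2}$$

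Fix $v$ with $\|g_s(v)\|\ge a$ for some $s\le L'$. Condition on the components of all $\eta_{i,t}$ orthogonal to $g_s(v)$. For each $i\le M'$, the vector $(\langle v,\bar z_{i,t}\rangle)_{t<n}$ is now an affine function of a standard Gaussian $\nu\in\mathbb R^r$.

By Lemma 4 with $b=n\kappa H$, the linear part of this function multiplies $\ell_1$ norms by at least $nY^{-4}$. So the $\nu$ for which all entries are at most $2Y^{-12}$ in modulus lie in a cube of side $4Y^{-8}$. That cube has Gaussian measure at most $(2Y^{-8})^r$.

The agents are independent and $M'r\ge4d$. A union bound over a $Y^{-14}$-net of the ball therefore has failure probability at most
$$(3Y^{14})^{2d}(2Y^{-8})^{4d}=(12Y^{-2})^{2d}\le Z^{-3}.$$
Rounding $v$ to the net changes the two maxima in (2) by at most $Y^{-12}$ and $a$, respectively. This proves (2).

**Peak and accuracy.** The actual state is $Y^{14}X\bar x_{i,t}$ plus a remainder of norm at most $H(X+n)$. This gives the bound $Y^{17}X$ on the peak.

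For a consistent model, put $\Delta=[\Delta_A+\Delta_BK,\ \Delta_B]$, which has norm at most $Z^2$. The model and the true system both fit each transition to within $1$. Hence
$$\|\Delta\bar z_{i,t}\|\le\frac{2+Z^2H(X+n)}{Y^{14}X}\le Y^{-12}.$$
Apply (2) to $v=\Delta^\top y/Z^2$ for every unit vector $y$. It gives $\|\Delta_B\|\le2aZ^2$ and $\|(\Delta_A+\Delta_BK)F^sB\|\le2aZ^2$ for $s<L'$. Therefore $\|\Delta_AF^sB\|\le2aZ^2(1+\kappa^2H)\le\epsilon$. ∎

## Appendix B. Proof of Lemma 3

Put $\varepsilon=Z^{-65}$ and $F=A+BK$. For a consistent model let $\Delta_F=\Delta_A+\Delta_BK$, so that $\|\Delta_F\|\le Z^2/2$.

**1. A known subspace that is almost invariant.** Let $\mathcal K_1$ be spanned by the left singular vectors of $B$ with singular value at least $\varepsilon$. Write $\Pi_j=\Pi_{\mathcal K_j}$. Obtain $\mathcal K_{j+1}$ by adding to $\mathcal K_j$ the left singular vectors of $(I-\Pi_j)A\Pi_j$ with singular value at least $\varepsilon$. Then
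$$\|(I-\Pi_1)B\|\le\varepsilon,\qquad\|(I-\Pi_{j+1})A\Pi_j\|\le\varepsilon .$$

For any matrix $E$ we have $\|E\Pi_1\|\le\|EB\|/\varepsilon$ and
$$\|E\Pi_{j+1}\|\le\|E\Pi_j\|+\big(\|EA\Pi_j\|+\kappa\|E\Pi_j\|\big)/\varepsilon .$$
By induction, $\|E\Pi_j\|\le(3\kappa/\varepsilon)^j\max_{s<j}\|EA^sB\|$.

Some $j\in[\ell]$ has $\dim\mathcal K_{j+1}-\dim\mathcal K_j\le d/\ell\le\ell$. Put $\mathcal U=\mathcal K_j$ and $\mathcal V=\mathcal K_{j+1}$. The accuracy of the first stage gives $\|\Delta_F\Pi_{\mathcal U}\|\le\varepsilon$.

**2. Low rank at each frequency.** Let $|z|=Z^{7/L}$. Safety gives $\|z^{-t}F^t\|\le Z^{6-t/L}$, and so $\|(z-F)^{-1}\|\le2LZ^6\le Z^9$. Define
$$P(z)=\Delta_F(z-F)^{-1}B=\sum_{t\ge0}z^{-t-1}\Delta_FF^tB .$$

Complexify $\mathcal U$ and $\mathcal V$, and let $J:\mathcal U\to\mathcal V$ be the restriction of $\Pi_{\mathcal V}(z-F)$. It differs from $z-F$ on $\mathcal U$ by at most $2\kappa\varepsilon$. Hence $\|Jx\|\ge\|x\|/(2Z^9)$, and $J\mathcal U$ has codimension at most $\ell$ in $\mathcal V$. The real subspace
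$$\mathcal N_z=\{v\in\mathbb R^d:\Pi_{\mathcal V}Bv\in J\mathcal U\}$$
therefore has codimension at most $2\ell$. It depends neither on the model nor on the new probes.

For a unit $v\in\mathcal N_z$, write $\Pi_{\mathcal V}Bv=Jx$ with $x\in\mathcal U$. Then $\|x\|\le Z^{10}$ and $\|Bv-(z-F)x\|\le Z^{11}\varepsilon$. Thus $\|(z-F)^{-1}Bv-x\|\le Z^{20}\varepsilon$, and
$$\|P(z)v\|\le Z^{22}\varepsilon. \tag{3}$$

**3. The probes.** Let $\Omega=[\omega_1,\dots,\omega_{2\ell+2}]$. Except with probability $Z^{-3}$ we have $\|\Omega\|\le Z$.

During a probe, $\|F^t\|\le Z^{486}$. The state after the impulse and $t$ further steps is $Z^{600}XF^tB\omega_j$, plus a remainder of norm at most $Z^{489}X$. This proves the bound on the peak. Consistency gives $\|\Delta_FF^tB\omega_j\|\le\varepsilon$ for $t<80L$.

The terms of $P(z)\Omega$ with $t\ge80L$ sum to at most $Z^{-67}$ in norm. Hence $\|P(z)\Omega\|\le2Z^3\varepsilon$.

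**4. From the probes to all inputs.** Let the rows of $Q_z$ be an orthonormal basis of $\mathcal N_z^\perp$. A standard Gaussian $q\times k$ matrix with $k\ge q+2$ has a pseudoinverse of mean squared Frobenius norm $q/(k-q-1)$ [7]. Thus $\mathbb E\|(Q_z\Omega)^+\|\le\sqrt{2\ell}$. By Markov's inequality, the average of $\|(Q_z\Omega)^+\|$ over the circle is at most $Z^3$, except with probability $Z^{-2}/2$.

For a real unit vector $v$, put $v'=(Q_z\Omega)^+Q_zv$. Then $v-\Omega v'\in\mathcal N_z$. By (3) and step 3,
$$\|P(z)v\|\le Z^{24}\varepsilon\,\big(1+\|(Q_z\Omega)^+\|\big).$$
The matrix $\Delta_FF^sB$ is the average of $z^{s+1}P(z)$ over the circle. For $s<2L$ we have $|z|^{s+1}\le Z^{14}$, so $\|\Delta_FF^sB\|\le Z^{42}\varepsilon=Z^{-23}$.

Finally, $\|\Delta_B\|\le Z^{-200}$ and $\|KF^sB\|\le Z^{14}$. The model is therefore $(2L,Z^{-20})$-accurate. ∎

## Appendix C. A Slow Filter with Few States

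We use complex systems, identifying $\mathbb C^n$ with $\mathbb R^{2n}$. The filter below is built from a Butterworth-type low-pass factor.

**Lemma 5.** Let $L$ be a positive multiple of $256p$. Put $\gamma=e^{-1/L}$ and $\alpha_j=e^{(1+2\pi\mathrm ij)/L}$ for $j\in[p]$. There is a filter $f_{t+1}=A_ff_t+bu_t$, $\phi_t=C_ff_t$, with one input, $2p$ states and $p$ outputs, such that $\|A_f\|\le\gamma$, $\|b\|\le1$, $\|C_f\|\le C\sqrt p$, and the following hold.

- **(a)** $C_f(\alpha_j-A_f)^{-1}b=e_j$ for all $j$.
- **(b)** Run $m$ copies from rest, with $u_t\in\mathbb C^m$ and $\phi_t\in\mathbb C^p\otimes\mathbb C^m$. For each $t$, the vectors $\phi_t,\dots,\phi_{t+L/256}$ lie within distance $C\sqrt p\,e^{-3p/2}(\sum_s\|u_s\|^2)^{1/2}$ of a subspace of dimension at most $p$. For $t=0$ this subspace is $\{0\}$.
- **(c)** The system $\zeta_{t+1}=\mathrm{diag}(\alpha)\zeta_t+\mathbf 1u_t$ has a gain of norm at most $C$ under which $\|\zeta_t\|\le C\gamma^t\|\zeta_0\|$.

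*Proof.* Put $h=L/(16p)$ and $a_j=\alpha_j/\gamma$. Let $W_{jk}=\sum_{t\ge0}a_j^{-t}\bar a_k^{-t}$. Fourier orthogonality on blocks of $L$ consecutive times gives $e^{-4}LI\preceq W\preceq2LI$.

*The low-pass factor.* By the Fejér–Riesz theorem there is a polynomial $D$ of degree $p$, with zeros in the open unit disc, such that $|D(z)|^2=1+|h(z-1)|^{2p}$ on $|z|=1$. By the maximum principle, both $1/D$ and $(h(z-1))^p/D$ have modulus at most $1$ on $|z|\ge1$.

The function $\log|D(z)/z^p|$ is harmonic outside the disc, including at infinity. At $z=e^{\mathrm i\omega}$ with $|\omega|\le\pi$, it is at most $\frac12\log2+p\log^+(h|\omega|)$. Since $|\arg a_j|<0.4/h$, the Poisson kernel of $a_j$ is at most $C/(L\omega^2)$ for $|\omega|>1/h$. Hence
$$\log|D(a_j)|\le C+\frac{Cp}{L}\int_{1/h}^\infty\frac{\log(h\omega)}{\omega^2}\,d\omega=C+\frac{Cph}{L}=O(1).$$

*Part (a).* Let $\chi(z)\in\mathbb C^p$ have entries $1/(L(z-\bar a_k^{-1}))$. Then $\|\chi(z)\|\le\sqrt p$ for $|z|\ge1$, and $\chi_k(a_j)=W_{jk}/(La_j)$. The matrix with columns $\chi(a_j)/D(a_j)$ therefore has an inverse $N$ of norm $O(1)$. Put $\psi=N\chi/D$, so that $\psi(a_j)=e_j$.

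The entries of $\psi$ have a common stable denominator of degree $2p$. Take a controllable realization $(A_0,b_0,C_f)$, in coordinates where its controllability Gramian is $I$. Then $A_0A_0^*+b_0b_0^*=I$ and $\|C_f\|_F=\|\psi\|_{H^2}\le C\sqrt p$.

Set $A_f=\gamma A_0$ and $b=\gamma b_0$. The transfer function becomes $\psi(z/\gamma)$, which proves (a).

*Part (b).* Write $\nabla\phi_t=\phi_{t+1}-\gamma\phi_t$. The transfer function from $u$ to $h^p\nabla^p\phi$ is $(h(z-\gamma))^p\psi(z/\gamma)$. It has norm at most $C\sqrt p$ on $|z|\ge1$. By Parseval's identity,
$$\|\nabla^p\phi_t\|\le C\sqrt p\,h^{-p}\Big(\sum_s\|u_s\|^2\Big)^{1/2}.$$
The discrete Taylor formula reads
$$\phi_{t+s}=\sum_{k<p}\binom sk\gamma^{s-k}\nabla^k\phi_t+\sum_{j=0}^{s-p}\binom{s-1-j}{p-1}\gamma^{s-p-j}\nabla^p\phi_{t+j}.$$
The first sum lies in the span of $p$ vectors that do not depend on $s$. For $s\le L/256=ph/16$, the coefficients of the second sum total at most $\binom sp\le(eh/16)^p\le h^pe^{-3p/2}$.

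For $t=0$ the first sum vanishes, because $\psi(z)=O(z^{-p-1})$ forces $\phi_0=\dots=\phi_p=0$.

*Part (c).* Let $U=\mathrm{diag}(a)$ and $W_1=W-\mathbf 1\mathbf 1^*=U^{-1}WU^{-*}$. The gain $-\gamma\mathbf 1^*W^{-1}U$ has norm $O(1)$. It gives the closed loop $\gamma J$, where $J=W_1W^{-1}U$. We have $JW_1J^*=W_1W^{-1}W_1\preceq W_1$, and $W_1$ has bounded condition number. Hence $\|J^t\|\le C$. ∎

## Appendix D. Solving a Linear System from Partial Queries

**Lemma 6.** Let $G$ have $m$ rows and independent circular complex Gaussian entries of variance $1/m$. Fix a unit vector $y\in\mathbb C^m$ and an $m$-dimensional subspace $\mathcal H$ of the domain of $G$.

An algorithm adaptively chooses at most $N$ vectors $q$ and sees $Gq$ for each. It may use randomness independent of $G$. Let $\mathcal E$ be the span of its queries.

Suppose $t_0\ge1$ and $m\ge C(t_0/\delta')\log(2mN/\delta')$. Then with probability at least $1-\delta'$, either $\operatorname{tr}(\Pi_{\mathcal H}\Pi_{\mathcal E})>t_0$, or
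$$\|y+Gv\|\ge0.9-(1+\|G\|)\operatorname{dist}(v,\mathcal H)\qquad\text{for all }v\in\mathcal E .$$

*Proof.* Orthonormalize the queries as $q_1,q_2,\dots$, and put $b_s=\Pi_{\mathcal H}q_s$ and $g_s=Gq_s$. Given the past, $g_s$ is a centered Gaussian vector with covariance $I/m$. Stop before any query that would make $\sum\|b_s\|^2$ exceed $t_0$. This changes nothing when the trace is at most $t_0$. Note that $\sum b_sb_s^*\preceq I$.

Let $\bar G_s=\sum_{k\le s}g_kb_k^*$, viewed as a map on $\mathcal H$, and let $\bar G$ be its final value. Then $\bar G_s$ is the conditional mean of $G|_{\mathcal H}$. We have
$$\mathbb E\|\bar G^*y\|^2\le t_0/m,\qquad \mathbb E\|\bar G\|_F^2\le t_0,\qquad \mathbb E\|G|_{\mathcal H}\|^2\le C .$$
By the inequalities of Markov and Doob, and a chi-square tail bound, the following hold for all $s$ except with probability $4\delta'/5$:
$$\|\bar G^*y\|\le\tfrac14,\quad\|\bar G_s\|_F^2\le5t_0/\delta',\quad\|\bar G_s\|^2\le C/\delta',\quad\big|\|g_s\|^2-1\big|\le\tfrac18 .$$

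With $V_s=b_sg_s^*\bar G_{s-1}$, we have
$$\bar G^*\bar G=\sum_s\|g_s\|^2b_sb_s^*+\sum_s(V_s+V_s^*).$$
The last sum is a Gaussian matrix series with predictable coefficients. On the event above, its predictable quadratic variation is
$$\frac1m\sum_s\Big(\|\bar G_{s-1}\|_F^2\,b_sb_s^*+\|b_s\|^2\,\bar G_{s-1}^*\bar G_{s-1}\Big)\preceq\frac{Ct_0}{\delta'm}\,I .$$

For such an $m\times m$ Hermitian series, the probability of having norm at least $x$ and quadratic variation at most $\sigma^2I$ is at most $2me^{-x^2/(2\sigma^2)}$. This is the master tail bound of [18], applied with the Gaussian moment generating function. Taking $x=1/8$ gives, except with further probability $\delta'/5$,
$$\Big\|\bar G^*\bar G-\sum_sb_sb_s^*\Big\|\le\tfrac14 .$$

Now let $v\in\mathcal E$, $v'=\Pi_{\mathcal H}v$ and $\eta=\|v-v'\|$. Since $\|\Pi_{\mathcal E}v'\|^2\ge\|v'\|^2-\eta^2$,
$$\|y+\bar Gv'\|^2\ge1-\tfrac12\|v'\|+\tfrac34\|v'\|^2-\eta^2\ge\tfrac{11}{12}-\eta^2 .$$
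Finally, $\|Gv-\bar Gv'\|=\|G\Pi_{\mathcal E}(v-v')\|\le\|G\|\eta$. ∎

## Appendix E. Proof of Theorem 3

For $0\le k\le R$ put $L_k=(256p)^k$ and $T_k=pL_k$, and let $T_{-1}=0$. Then $2L_R\le\tau$, $T_R\le d\tau$ and $R\le\Lambda$. Also $T_{k-1}=L_k/256$ for $k\ge1$. *Window $k$* is the time interval $(T_{k-1},T_k]$.

Set $m=\lceil C_1p\Lambda^2\rceil$ for a large constant $C_1$, and put $\theta=e^{-p/2}$ and $c_0=1/(2d)$. Since $p\ge C\Lambda$, the factor $e^{p/8}$ dominates every fixed power of $Z$ used below.

**1. The random instance.** The system is the direct sum of $R+1$ independent blocks, each with its own inputs.

Block $0$ is the system of Theorem 2 in dimension $20p$. At time $0$, agent 1 receives the disturbance $c_0y$ in this block.

Block $k\ge1$ contains $m$ copies of the filter of Lemma 5 with $L=L_k$. It has further states $\xi^1,\dots,\xi^p\in\mathbb C^m$, which evolve as
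$$\xi^j_{i,t+1}=\alpha_j\xi^j_{i,t}+G_j\phi_{i,t}+\theta\,n^j_{i,t}\mathbf 1\{t<T_k\}+c_0y\,\mathbf 1\{i=1,\ t=0\}.$$
Here $y$ is a fixed unit vector, and the last two terms are the disturbance. All entries of $G_j\in\mathbb C^{m\times pm}$ and of $n^j_{i,t}$ are independent circular Gaussians of variance $1/m$.

The total real dimension is $20p+6Rpm$, which is at most $d$ when $c$ is small.

**2. The instance is legal with probability at least $0.9$.** Let $\mathcal H_j=e_j\otimes\mathbb C^m$, and let $G_{jj}$ be the square restriction of $G_j$ to $\mathcal H_j$. Each row of $G_{jj}$ is within $\eta$ of the span of the others with probability at most $m\eta^2$. Using this with $\eta=1/(10d)$, together with Markov's inequality, we find that with probability at least $0.9$:

- all $\|G_{jj}^{-1}\|\le10d^2$ and all $\|G_j\|\le10d$;
- the vectors $n^j_{i,t}$ of all blocks have joint norm at most $Z^2$.

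On this event every disturbance has norm at most $1$. To check stabilizability, define
$$\zeta^j=G_{jj}^{-1}\Big(\xi^j+G_j\big[C_f(\alpha_j-A_f)^{-1}\otimes I\big]f\Big).$$
By Lemma 5(a), the undisturbed dynamics become $\zeta^j_{t+1}=\alpha_j\zeta^j_t+u_t$. Apply the gain of Lemma 5(c) in each of the $m$ channels. Then
$$\|(f_t,\zeta_t)\|\le C(1+t)\gamma^t\|(f_0,\zeta_0)\|\le CL_ke^{-t/(2L_k)}\|(f_0,\zeta_0)\| .$$
The change of coordinates and its inverse have norm $(2d\tau)^{O(1)}$. Since $\kappa\ge(2d\tau)^C$ and $2L_k\le\tau$, the system lies in $\mathcal C$.

**3. A virtual run for each window.** Fix $k$. Run all agents up to time $T_{k-1}$, including any round at that time. Then continue with agent 1 alone, without rounds, up to time $T_k$. Stop early if some input has norm above $e^{p/8}$, or if agent 1 calls a round in window $k$.

Suppose the real run has no round in window $k$ and has peak at most $e^{p/8}$ up to time $T_k$. Then the virtual run does not stop early, and agent 1 has the same trajectory in both runs.

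For $k=0$, the argument of Theorem 2 applies with $N=p$. Except with probability $0.1$, either the virtual run stops early or $\|x_{1,p}\|\ge c_02^{p-2}>e^{p/8}$.

**4. What a virtual run learns.** Fix $k\ge1$ and write $T=T_k$. Append the vectors $n^j_{i,t}$ to $G_j$ as columns, obtaining a Gaussian matrix $\tilde G_j$. The virtual run depends on these matrices only through the products $\tilde G_jq_{i,t}$, where
$$q_{i,t}=(\phi_{i,t},\ \theta e_{i,t})$$
and $e_{i,t}$ is the coordinate vector of the appended column. Let $\mathcal E$ be the span of these queries, and let $\Phi$ be the matrix of their first parts $\phi_{i,t}$.

Apply Lemma 5(b), extending the inputs by zero.

- Every $\phi_{i,t}$ with $t\le T_{k-1}$ has norm at most $e^{-p}$.
- The interval $[0,T]$ splits into $256p$ intervals of length $L_k/256$. So all outputs of agent 1 lie within $e^{-p}$ of one subspace of dimension at most $256p^2$.

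Thus $\Phi$ is within Frobenius distance $\sqrt{MT}e^{-p}$ of a matrix of rank at most $256p^2$. Summing over its singular values $\sigma$ gives
$$\sum_{j=1}^p\operatorname{tr}(\Pi_{\mathcal H_j}\Pi_{\mathcal E})=\sum_\sigma\frac{\sigma^2}{\sigma^2+\theta^2}\le256p^2+MTe^{-p}\le257p^2 .$$
More than half of the indices $j$ therefore have trace at most $t_0=600p$.

Apply Lemma 6 to each $\tilde G_j$, with $\delta'=1/(20R)$ and $N=MT$, treating everything else as independent randomness. Our choice of $m$ meets its hypothesis. By Markov's inequality, the lemma fails for half or more of the indices with probability at most $1/(10R)$. Otherwise some $j$ has both a small trace and the conclusion of the lemma. Fix such a $j$.

**5. That mode grows.** Suppose the virtual run reaches time $T$. Dropping the index of agent 1, we have
$$\alpha_j^{1-T}\xi^j_T=c_0(y+\tilde G_jv),\qquad v=c_0^{-1}\sum_{t<T}\alpha_j^{-t}q_t\in\mathcal E .$$
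Summing the filter equation with weights $\alpha_j^{-t}$ and using Lemma 5(a) gives
$$\sum_{t<T}\alpha_j^{-t}\phi_t=e_j\otimes\sum_{t<T}\alpha_j^{-t}u_t-\alpha_j^{1-T}\big[C_f(\alpha_j-A_f)^{-1}\otimes I\big]f_T .$$
The first term on the right lies in $\mathcal H_j$. For the second, we have $|\alpha_j|^{1-T}\le2e^{-p}$, $\|(\alpha_j-A_f)^{-1}\|\le L_k$ and $\|f_T\|\le Te^{p/8}$. The appended coordinates of $v$ have norm at most $\theta\sqrt T/c_0$. Hence
$$\operatorname{dist}(v,\mathcal H_j)\le Z^{O(1)}e^{-p/2}.$$
On the event of step 2 we have $\|\tilde G_j\|\le Z^{O(1)}$. Lemma 6 then gives $\|y+\tilde G_jv\|\ge1/2$, and so
$$\|\xi^j_T\|\ge c_0e^p/4>e^{p/8}.$$

**6. Conclusion.** With probability at least $1-0.1-0.1-R/(10R)=0.7$, the instance is legal and every virtual run either stops early or ends with a state of norm above $e^{p/8}$.

The real run has at most $R$ rounds, so one of the $R+1$ windows contains none. By step 3, its peak up to time $T_R$ must exceed $e^{p/8}$.

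The system and the disturbances were drawn independently of the algorithm's randomness. By averaging, some fixed legal instance has failure probability at least $0.7$. ∎
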